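# Conformal Prediction with Learned Features in Polynomial Time, for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiyani, Pappas and Hassani (2024) proposed to improve conditional coverage by learning a partition of the covariate space from calibration data. Their guarantees concern the global minimizer of a nonconvex objective, which leaves open whether an informative partition can be found efficiently. We answer this question for partitions that cut an unknown linear feature into $m$ intervals with increasing thresholds. Let $\mathrm{OPT}$ be the least mean absolute conditional coverage error of such a rule. For every distribution with covariates in $\mathbb R^d$, we obtain error $O(d)\cdot\mathrm{OPT}\ln^2(e^2/\mathrm{OPT})+\varepsilon$ in polynomial time, with finite-sample validity on each learned cell. No density, Lipschitz, margin, moment or realizability condition is needed. In particular, if one such rule has exact conditional coverage, the error can be made arbitrarily small, however the rest of the conditional law varies. Under a complexity assumption, the factor $d$ cannot be replaced by $2^{\log^{1-c}d}$. With three linear cells whose boundaries need not be parallel, even the case $\mathrm{OPT}=0$ is hard for statistical query algorithms.

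## 1 Introduction

Let $(X,Y)\sim\mathcal D$ with $X\in\mathbb R^d$, and let $S=S(X,Y)$ be a conformity score built from a pre-trained model. A threshold function $q$ defines prediction sets $C(x)=\{y:S(x,y)\le q(x)\}$. Write $\tau=1-\alpha$ for the target coverage and $F_x(t)=\Pr(S\le t\mid X=x)$.

Split conformal prediction uses a constant threshold and controls coverage on average over $X$. Full conditional coverage asks for $F_x(q(x))=\tau$ at every $x$. No nontrivial method achieves this for all distributions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021).

Partition Learning Conformal Prediction (PLCP; Kiyani et al., 2024) responds by learning which covariates should share a threshold. It minimizes the pinball loss jointly over a partition and its thresholds. Its analysis assumes bounded scores and Lipschitz $F_x$, and it applies to an exact minimizer, while its implementation is alternating gradient descent. We ask whether a feature that carries the uncertainty can be found *provably and efficiently*, with no more assumptions than conformal prediction usually makes.

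We measure a rule by

$$\operatorname{err}(q)=\mathbb E\,|F_X(q(X))-\tau|. \tag{1}$$

As in PLCP, a threshold may also depend on an independent uniform variable $U$. We then condition on $U$ and put $\operatorname{err}(q)=\mathbb E|F_X(q(X,U))-\tau|$, so tossing a coin between the empty set and the full set earns nothing. The mean squared conditional error (MSCE) of Kiyani et al. is at most $\operatorname{err}(q)$.

A *monotone index rule* is a threshold $q(x)=u(w\cdot x)$ with $w\in\mathbb R^d$ and $u:\mathbb R\to[-\infty,\infty]$ nondecreasing. Our benchmark is

$$\mathrm{OPT}_m=\inf\{\operatorname{err}(q):\ q\text{ is a monotone index rule with at most } m \text{ values}\}. \tag{2}$$

Here $x$ may be any fixed representation of the input, and $w\cdot x$ is a learned measure of difficulty. The cells are parallel slabs. They are a special case of the partitions given by a linear classifier, one of the classes used in PLCP.

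**Example.** Suppose the $0.9$-quantile of the residual equals $1$, $2$ or $3$ according to which of three unknown parallel slabs contains $x$. Everything else about the residual may depend on $x$ arbitrarily. Then $\mathrm{OPT}_3=0$.

At a fixed threshold $t$, the sign of $F_x(t)-\tau$ is governed by a halfspace, but its size is arbitrary. The bit $\mathbf 1\{S\le t\}$ therefore behaves like a halfspace label with instance-dependent noise. Learning such labels to optimal error is hard for statistical query algorithms (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). We get around this obstacle by using several thresholds together.

**Algorithmic Contributions.** We run local search on the pinball loss at a ladder of levels around $\tau$. The moves are built from first and second moments of the covariates, normalized separately inside each region of the current partition. The output is then conformalized cell by cell.

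**Theoretical Contributions.** Put $\Lambda(\eta)=\eta\,(2+\max\{0,\ln(1/\eta)\})^2$ and $\Lambda(0)=0$.

- The search has no bad stationary points. Each one is close to every monotone index rule of small error (Theorem 3.1).
- For every distribution, polynomial time and samples suffice for error $O(d)\Lambda(\mathrm{OPT}_m)+\varepsilon$ (Theorem 3.3). The factor does not depend on $m$ or $\alpha$.
- At the price of one more factor $d$, the output is itself a monotone index rule, so the feature is learned explicitly (Theorem 3.4).
- There are computational barriers both to a much smaller factor and to general linear partitions (Section 4).

Our polynomials have high degree. The results settle polynomial-time learnability, but they do not give optimal sample sizes.

### 1.1 Related Work

**Conditional Guarantees.** Jung et al. (2023) and Gibbs et al. (2023) obtain coverage over prescribed groups or shifts. Our descent step, with the pinball loss as potential, comes from Jung et al., who build on multicalibration (Hébert-Johnson et al., 2018). What is new here is a polynomial-size, self-generated family of tests that certifies *pointwise* coverage. Recent bounds on pointwise error use regularity of the conditional law or the accuracy of a fitted quantile model (Bao et al., 2026; Isaev et al., 2026). Braun et al. (2026) study (1) as a diagnostic.

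**Single-Index Models.** Quantile index models have an asymptotic theory under smoothness conditions (Chaudhuri et al., 1997; Khan, 2001). The efficient algorithms we know concern conditional *means*. Kalai and Sastry (2009) and Kakade et al. (2011) treat Lipschitz links and bounded norms. Gollakota et al. (2023), the closest work in method, use calibration and moment matching to allow misspecification, again with Lipschitz links and bounded weights. Wang et al. (2025) obtain a constant factor for Gaussian covariates. In a mean model the size of the signal is a function of the index. In a quantile model only its sign is.

**Halfspaces with Noise.** We use the radial normalization of Forster (2002), in the algorithmic form of Diakonikolas et al. (2021). Our moment tests resemble sliced inverse regression and its second-moment variant (Li, 1991; Cook and Weisberg, 1991), but need no condition on the design. Our problem contains agnostic learning of halfspaces. The best factor we know for that special case is of order $d/\log d$ (Kearns and Li, 1993; see Daniely, 2016), and Theorem 3.3 matches it up to logarithms.

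## 2 Algorithm

**Preliminaries and Notations.** Data are i.i.d. from $\mathcal D$. Scores are accessed only through comparisons. Covariates and $\alpha$ are given as rational numbers, and "polynomial time" allows dependence on their bit length. Sample sizes do not depend on it. Put $\bar\alpha=\min\{\alpha,\tau\}$ and $M=16(d+1)$.

We first pass to a rank scale. Given $-\infty=t_0<t_1\le\dots\le t_{K-1}<t_K=\infty$, let

$$\operatorname{bin}(s)=\min\{k:s\le t_k\},\qquad R=\operatorname{bin}(S)-U,\qquad G_x(r)=\Pr(R\le r\mid X=x),$$

where $U$ is uniform on $(0,1)$. Each $G_x$ is $1$-Lipschitz, whatever $\mathcal D$ is. For $g:\mathbb R^d\to[0,K]$, the event $R\le g(X)$ is the event $S\le t_{\lfloor g(X)+U\rfloor}$. Thus $g$ defines a threshold rule, which is deterministic when $g$ is integer-valued. Define the pseudometric

$$\operatorname{dist}(g,g')=\mathbb E|G_X(g(X))-G_X(g'(X))|.$$

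It equals the probability that exactly one of the two prediction sets contains $Y$.

**Algorithmic Principles.** Fix a tolerance $\kappa=2^{-J_0}$, with $J_0$ a positive integer. Put

$$\gamma_j=\bar\alpha\,2^{-j},\qquad \tau_0=\tau,\qquad \tau_{\pm j}=\tau\pm\gamma_j\qquad(1\le j\le J_0).$$

A *ladder* is a family of functions $g_i:\mathbb R^d\to[0,K]$, $|i|\le J_0$, each taking finitely many values. Its residuals are $e_i(x)=G_x(g_i(x))-\tau_i$. Only $g_0$ is used for prediction. The other rungs serve to expose its errors.

The first principle is to reweight the covariates so that no affine function is dominated by outliers.

**Definition 2.1 (Frame).** A frame for a distribution $Q$ on $\mathbb R^d$ consists of a map $z:\mathbb R^d\to\mathbb R^{d+1}$ with $\|z\|_2\le1$, a weight $\omega:\mathbb R^d\to[0,\infty)$, and a linear map $\lambda\mapsto c_\lambda$ from affine functions to $\mathbb R^{d+1}$. With $\|\lambda\|:=\|c_\lambda\|_2$, we require for every affine $\lambda$ that

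$$\omega\lambda=\langle c_\lambda,z\rangle,\qquad \mathbb E_Q(\omega\lambda)^2\ge\|\lambda\|^2/M,\qquad \tfrac12\le\|1\|\le1 .$$

These conditions imply

$$|\omega\lambda|\le\|\lambda\|,\qquad \omega\le1,\qquad \mathbb E_Q\,\omega\ge\frac{\mathbb E_Q\,\omega^2}{\|1\|}\ge\frac1{2M}. \tag{3}$$

Frames can be computed from samples of any distribution (Lemma B.2).

A *block at scale $j$* is a level set of $(g_{-j},g_0,g_j)$. We *peel* a block as follows. Start with $\rho$ equal to its indicator. Take a frame for the distribution $\mathbb E_\rho[\,\cdot\,]=\mathbb E[\rho\,\cdot\,]/\mathbb E\rho$, record the *piece* $\pi=\rho\omega$, and replace $\rho$ by $\rho-\pi$. Repeat finitely many times.

The *remainder* at scale $j$ is one minus the sum of all pieces at that scale. The pieces and the remainder form a partition of unity $\Pi_j$. We put $\Pi_{J_0+1}=\{1\}$.

The second principle is to make all residuals nearly orthogonal to the following tests.

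**Definition 2.2 (Stationarity).** A ladder, together with its pieces, is *$\kappa$-stationary* if the following hold for all $|i|\le J_0$ and $1\le j\le J_0$.

- **(S0)** The remainder at scale $j$ has mean at most $\kappa$.
- **(S1)** For each piece and each $f=\omega\lambda$ with $\|\lambda\|\le1$, we have $|\mathbb E_\rho fe_i|\le\kappa$ and $|\mathbb E_\rho f^2e_i|\le\kappa$.
- **(S2)** If $A$ is a sum of distinct members of $\Pi_j$, and $A'$ is a sum of distinct members of $\Pi_{j+1}$, then $|\mathbb E AA'e_i|\le\kappa$.

Linear tests alone cannot detect errors that lie very close to a boundary of the unknown partition. The quadratic tests at the rungs $\pm j$ force the two boundaries belonging to those rungs to lie far apart. On at least one side, errors beyond the rung then become visible to a linear test. Condition (S2) lets the analysis use a different scale in each region, according to how badly the model is misspecified there.

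**The Algorithm.** Given $m,\kappa,\delta$, set

$$K=1+\Big\lceil\frac m\kappa\ln\frac{3m}\delta\Big\rceil,\qquad \theta=\frac{\kappa}{2d+2},\qquad N=\frac K\theta+1,\qquad \mu=\frac\kappa{N^3},$$

$$P=1+N^3\Big\lceil1+2M\ln\frac3\mu\Big\rceil,\qquad \beta=\frac{\theta\mu}{21P^2}.$$

Each rung takes values among the $N$ multiples of $\theta$ in $[0,K]$. Every estimate and every frame uses fresh data.

> **Algorithm 1 (Ladder search).**
>
> 1. Draw $K-1$ scores and sort them to obtain $t_1,\dots,t_{K-1}$. Set every $g_i\equiv0$.
> 2. Peel every block at every scale. Before each peeling step, estimate $\mathbb E\rho$ to within $\mu/3$. Stop peeling the block if the estimate is at most $2\mu/3$.
> 3. Form the tests $\rho z_k$ and $\rho z_kz_l$ for all pieces and coordinates $k,l$, and the tests $\pi\pi'$ for all $j$, $\pi\in\Pi_j$ and $\pi'\in\Pi_{j+1}$. For each test $\phi$, each set $W=\{\pm\phi\ge k\beta\}$ with $1\le k\le1/\beta$, each rung $i$ and each $s\in\{\pm1\}$, estimate to within $\beta$
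> $$\operatorname{gain}(W,i,s)=\mathbb E\Big[\mathbf 1_W(X)\Big(s\big(\mathbf 1\{R\le g_i(X)\}-\tau_i\big)-\theta\Big)\Big].$$
> 4. If some estimate exceeds $2\beta$, choose one such $(W,i,s)$, replace $g_i$ by $g_i-s\theta\mathbf 1_W$ clipped to $[0,K]$, and return to Step 2.
> 5. The *cells* are the level sets of $g_0$. Draw a calibration sample. On a cell containing $n'$ of its points, let $\hat g$ be the $\lceil\tau(n'+1)\rceil$-th smallest of their values $R$, or $K$ if this rank exceeds $n'$.
>
> **Output:** $\hat q(x,U)=t_{\lfloor\hat g(x)+U\rfloor}$ and $\hat C(x)=\{y:S(x,y)\le\hat q(x,U)\}$.

If Steps 2–4 exceed the polynomial budget of Proposition 3.2, we go to Step 5 with the current $g_0$.

## 3 Theoretical Results

Apart from Corollary 3.5, nothing in this section assumes anything about $\mathcal D$. We write $C$ for an absolute constant. The proofs are in Appendix C.

### 3.1 Infinite data

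Our main structural result compares a stationary ladder with all monotone index rules at once.

**Theorem 3.1.** *Let $(g_i)$ be $\kappa$-stationary. For every $w\in\mathbb R^d$ and every nondecreasing $u:\mathbb R\to[0,K]$, the function $g^*(x)=u(w\cdot x)$ satisfies*

$$\operatorname{dist}(g_0,g^*)\le81M\,\Lambda\big(\mathbb E|G_X(g^*(X))-\tau|+\kappa\big).$$

### 3.2 Finite data

**Proposition 3.2.** *With probability at least $1-\delta/3$, Steps 2–4 stop at a $\kappa$-stationary ladder after at most $(2J_0+1)K/(\theta\beta)$ moves. They use $\operatorname{poly}(d,m,1/\kappa,\log(1/\delta))$ samples and polynomial time.*

Together, these two statements give our main result.

**Theorem 3.3.** *Let $\alpha,\varepsilon,\delta\in(0,1)$ and $m\ge1$. For a suitable $\kappa=\tilde\Theta(\varepsilon/d)$, Algorithm 1 uses $\operatorname{poly}(d,m,1/\varepsilon,\log(1/\delta))$ samples and polynomial time, and its output can be evaluated in polynomial time. For every distribution $\mathcal D$, with probability at least $1-\delta$,*

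$$\operatorname{MSCE}(\hat C)\le\operatorname{err}(\hat q)\le C\,d\,\Lambda(\mathrm{OPT}_m)+\varepsilon .$$

The cells of Algorithm 1 need not be slabs. A rounding step based on linear programming turns them into slabs.

**Theorem 3.4.** *With polynomial resources as in Theorem 3.3, one can compute $\hat w\in\mathbb R^d$ and a nondecreasing step function $\hat u$ such that, for every $\mathcal D$, with probability at least $1-\delta$,*

$$\operatorname{err}\big(x\mapsto\hat u(\hat w\cdot x)\big)\le C\,d^2\,\Lambda(\mathrm{OPT}_m)+\varepsilon .$$

*The function $\hat u$ takes at most $K+1$ values.*

**Corollary 3.5.** *Suppose that $F_X(u(w\cdot X))=\tau$ almost surely, for some unknown $w$ and nondecreasing $u$. Then a monotone index rule of error at most $\varepsilon$ can be learned in polynomial time in each of two cases.*

1. *If $u$ takes at most $m$ values, $\operatorname{poly}(d,m,1/\varepsilon,\log(1/\delta))$ samples suffice.*
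2. *If $S\in[0,1]$ and each $F_x$ is $L$-Lipschitz, as assumed by Kiyani et al., then $\operatorname{poly}(d,L,1/\varepsilon,\log(1/\delta))$ samples suffice for arbitrary $u$.*

### 3.3 Fallback Coverage Guarantees

The output remains a valid conformal predictor when $\mathrm{OPT}_m$ is large.

**Proposition 3.6.** *Condition on Steps 1–4. For every cell $E$ of positive probability,*

$$\Pr\big(Y\in\hat C(X)\mid X\in E\big)\ge1-\alpha,$$

*where the probability is over Step 5, the test point and $U$. In particular, $\hat C$ has marginal coverage at least $1-\alpha$.*

## 4 Computational Limits

We use two known results.

**(H1)** (Daniely, 2016.) Assume the strong form of Daniely's hardness assumption for refuting random XOR formulas, which allows polylogarithmic arity. Then for every $c>0$, no polynomial-time learner achieves error at most $1/4$ on all distributions on $\{\pm1\}^d\times\{0,1\}$ for which some halfspace has error at most $2^{-\log^{1-c}d}$.

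**(H2)** (Diakonikolas et al., 2025.) There is a $3\times3$ stochastic matrix $H$, with $H_{ii}-H_{ij}\ge0.1$ for $i\ne j$, that has the following property. Let $\Pr(Y=j\mid X=x)=H_{h(x),j}$, where $h(x)=\arg\max_{i\le3}w_i\cdot x$. No statistical query algorithm using $\operatorname{poly}(d,1/\varepsilon)$ queries of inverse polynomial tolerance learns every such distribution to within $\varepsilon$ of the classification error of $h$.

**Proposition 4.1.** *Fix $\alpha$, and consider algorithms that output a possibly randomized threshold rule.*

1. *Under the assumption in (H1), no polynomial-time algorithm satisfies the bound of Theorem 3.3 with $d$ replaced by $2^{\log^{1-c}d}$, for any $c\in(0,1)$. This holds already for $m=2$.*
2. *Suppose that an exactly conditionally valid threshold is constant on each cell of a three-class linear classifier. No statistical query algorithm with polynomial resources, as in (H2), achieves $\operatorname{err}\le\varepsilon$ on all such distributions. This holds even for bounded scores with $1$-Lipschitz $F_x$.*

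Part 2 shows why some restriction on the linear partitions of PLCP is needed.

## 5 Impact Statement

This work is theoretical and reports no experiments. The error (1) is an average over covariates, so a small value does not certify coverage for a particular individual.

## A Remarks

**Remark A.1.** Corollary 3.5 constrains a single quantile. If $q^*$ is exactly conditionally valid, then $\operatorname{err}(\hat q)$ is the probability that the sets defined by $\hat q$ and $q^*$ disagree on the true label. So the corollary also recovers the oracle sets in this sense.

**Remark A.2.** The results transfer to regression. Let $Z\in[0,1]$ and $p(x)=\mathbb E[Z\mid X=x]$. Let $\mathrm{opt}$ be the infimum of $\mathbb E|u(w\cdot X)-p(X)|$ over all $w$ and all nondecreasing $u:\mathbb R\to[0,1]$. The score of Lemma B.3 has $\mathrm{OPT}_m\le\mathrm{opt}+1/m$. Theorem 3.3 with $\alpha=1/2$ therefore gives, in polynomial time and for every distribution, a predictor with $\mathbb E|\hat p-p|\le O(d)\Lambda(\mathrm{opt})+\varepsilon$.

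## B Additional Lemmas

The function $\Lambda$ is continuous and nondecreasing, and $\Lambda(\eta)\ge4\eta$. It is subadditive because $\Lambda(\eta)/\eta$ is nonincreasing.

We use the VC inequality: for a class of sets of VC dimension $k$, a sample of size $O((k+\log(1/\delta))/s^2)$ estimates all their probabilities to within $s$, with probability at least $1-\delta$.

**Theorem B.1** (Diakonikolas et al., 2021, algorithmic generalized Forster transform). *Given finitely many nonzero points in $\mathbb Z^{k}$, one can compute in polynomial time a nonzero subspace $V$ containing at least a fraction $\dim V/k$ of them, and an invertible linear map $T:V\to V$, with the following property. For every $c\in V$, the average of $\langle c,Ty\rangle^2/\|Ty\|_2^2$ over the points $y\in V$ is at least $\|c\|_2^2/(2\dim V)$.*

Positive rescaling of individual points does not affect the conclusion, so rational and repeated points are allowed.

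**Lemma B.2.** *For any distribution $Q$, a frame for $Q$ can be computed in polynomial time from $O(d^4+d^2\log(1/\delta))$ samples, with probability at least $1-\delta$.*

*Proof.* Apply Theorem B.1 to the sample points $\tilde x=(x,1)$. For a unit vector $c\in V$, let $\psi_c(x)=\langle c,T\tilde x\rangle^2/\|T\tilde x\|_2^2$ if $\tilde x\in V$, and $\psi_c(x)=0$ otherwise. Its empirical mean is at least $1/(2d+2)$.

Each superlevel set of $\psi_c$ is the intersection of a subspace with the positivity set of a quadratic form. The class of all such sets has VC dimension $O(d^2)$. Applying the VC inequality and integrating over levels gives $\mathbb E_Q\psi_c\ge1/(4d+4)$ for all such $c$.

For $\tilde x\in V$, let $r(x)$ be the least integer power of two that is at least $\|T\tilde x\|_2$. Put $z=T\tilde x/r(x)$ and $\omega=a/r(x)$, with $a>0$ chosen below. Put $z=0$ and $\omega=0$ when $\tilde x\notin V$. Then $\|z\|_2\le1$ and $\mathbb E_Q\langle c,z\rangle^2\ge\frac14\mathbb E_Q\psi_c\ge1/M$.

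An affine function $\lambda$ is a linear form $\tilde\lambda$ in $\tilde x$. Let $c_\lambda\in V$ be the unique vector with $\langle c_\lambda,Ty\rangle=a\tilde\lambda(y)$ for all $y\in V$. Then $\omega\lambda=\langle c_\lambda,z\rangle$. Since $V$ contains a sample point, $c_1\ne0$. Choose $a$ to be a power of two for which $\|c_1\|_2\in[1/2,1]$. ∎

**Lemma B.3.** *Let $Z\in[0,1]$ and $p(x)=\mathbb E[Z\mid X=x]$. From $Z$ one can generate a score in $[-1,2]$ with $1$-Lipschitz $F_x$ and*

$$F_x(t)-\tau=\bar\alpha\,(t-p(x))\qquad(0\le t\le1).$$

*For any threshold rule $q$, let $\hat p$ be $q$ clipped to $[0,1]$ and averaged over its randomization. Then $\mathbb E|\hat p-p|\le\operatorname{err}(q)/\bar\alpha$.*

*Proof.* Draw $S$ uniformly from $[-1,0]$, $[0,1]$ or $[1,2]$, with respective probabilities $\tau-\bar\alpha Z$, $\bar\alpha$ and $\alpha-\bar\alpha(1-Z)$. The formula follows. Since $F_x(0)\le\tau\le F_x(1)$, clipping does not increase the error. Jensen's inequality gives the last claim. ∎

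## C Proofs of Section 3

### Proof of Theorem 3.1

We first redefine $u$ to be $-1$ on $(-\infty,-a)$ and $K+1$ on $(a,\infty)$. Both sides of the claimed bound converge to their original values as $a\to\infty$, so it suffices to treat the modified $u$.

Write $v(x)=w\cdot x$. For $r\in[0,K]$, the number $b(r)=\sup\{s:u(s)\le r\}$ is now finite, and

$$v<b(r)\ \Rightarrow\ g^*\le r,\qquad\qquad v>b(r)\ \Rightarrow\ g^*>r. \tag{4}$$

Define

$$\xi(x)=G_x(g^*(x))-\tau,\qquad \eta=\mathbb E|\xi|+\kappa,\qquad D_i(x)=G_x(g_i(x))-G_x(g^*(x)).$$

Thus $D_0=e_0-\xi$ and $D_{\pm j}=e_{\pm j}\pm\gamma_j-\xi$. We must bound $\mathbb E|D_0|$. The claim is trivial if $\eta\ge1$, so assume $\eta<1$.

For a piece $\pi=\rho\omega$ at scale $j$, put

$$\bar\omega=\mathbb E_\rho\,\omega,\qquad \nu=\mathbb E_\rho|\xi|+\kappa .$$

Call the piece *good* if $\nu\le\gamma_j/(8M)$. Finally, define

$$o_j^+=|D_0|\,\mathbf 1\{g^*>g_j\},\qquad o_j^-=|D_0|\,\mathbf 1\{g^*<g_{-j}\}.$$

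**Lemma C.1.** *On the block of a good piece at scale $j$, we have $g_{-j}<g_0<g_j$. Moreover,*

$$\mathbb E_\rho[\omega\,o_j^s]\le6M\bar\omega\nu\quad\text{for at least one sign } s\in\{+,-\}. \tag{5}$$

*Proof.* Let $r_-,r_0,r_+$ be the values of $g_{-j},g_0,g_j$ on the block. Let $b_-,b_0,b_+$ be their images under $b$, and write $\gamma=\gamma_j$. All pointwise statements in this proof are made on the block.

By (S1) with $\lambda=1$, and by (3),

$$\mathbb E_\rho\big[\omega\,(G_X(r_+)-G_X(r_0))\big]\ge\gamma\bar\omega-2\kappa\ge\frac\gamma{2M}-\frac\gamma{4M}>0 .$$

Hence $r_+>r_0$. In the same way, $r_-<r_0$.

If $f=\omega\lambda$ with $\|\lambda\|\le1$, and $\psi\in\{f,f^2\}$, then $|\psi|\le1$ and (S1) gives

$$|\mathbb E_\rho\,\psi D_0|\le\nu,\qquad |\mathbb E_\rho\,\psi(D_j-\gamma)|\le\nu,\qquad |\mathbb E_\rho\,\psi(-D_{-j}-\gamma)|\le\nu. \tag{6}$$

Let $\sigma_\pm=\|b_\pm-v\|$. If either number is zero, then $v$ is constant on $\{\omega>0\}$, and so is $g^*$. That constant cannot be both above $r_+$ and below $r_-$, so the left side of (5) vanishes for one sign. Assume from now on that $\sigma_\pm>0$.

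*The two outer boundaries are far apart.* Take $f=\omega(b_+-v)/\sigma_+$. By (4), $D_jf\ge0$. Since $|f|\le1$, it follows that $D_jf\ge D_jf^2$. Now (6) and the frame property give

$$\gamma\,\mathbb E_\rho f+\nu\ \ge\ \mathbb E_\rho D_jf\ \ge\ \mathbb E_\rho D_jf^2\ \ge\ \gamma\,\mathbb E_\rho f^2-\nu\ \ge\ \frac\gamma M-\nu .$$

The piece is good, so $\mathbb E_\rho f\ge1/(2M)$. The same argument applies to $f=\omega(v-b_-)/\sigma_-$, with $-D_{-j}$ in place of $D_j$. Thus

$$\mathbb E_\rho[\omega(b_+-v)]\ge\frac{\sigma_+}{2M},\qquad \mathbb E_\rho[\omega(v-b_-)]\ge\frac{\sigma_-}{2M}.$$

Adding these inequalities cancels $v$. This is where we use that the boundaries are parallel. We obtain

$$\sigma_++\sigma_-\le2M\bar\omega\,(b_+-b_-). \tag{7}$$

*One side has a margin.* One of $b_+-b_0$ and $b_0-b_-$ is at least $(b_+-b_-)/2$, which is positive by (7). Suppose it is $\Delta=b_+-b_0$. By (7) and $2M\bar\omega\ge1$,

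$$\|b_0-v\|\le\sigma_++\Delta\|1\|\le(4M\bar\omega+1)\Delta\le6M\bar\omega\Delta .$$

By (4), $D_0(b_0-v)=|D_0|\,|b_0-v|$. Also by (4), $g^*>r_+$ implies $v\ge b_+$, and hence $|b_0-v|\ge\Delta$. Using (6),

$$\Delta\,\mathbb E_\rho[\omega\,o_j^+]\le\mathbb E_\rho[\omega(b_0-v)D_0]\le\|b_0-v\|\,\nu\le6M\bar\omega\nu\Delta .$$

In the other case, take $\Delta=b_0-b_-$. Then $\|b_0-v\|\le\sigma_-+\Delta$, and $g^*<r_-$ implies $v\le b_-$. The same computation bounds $\mathbb E_\rho[\omega\,o_j^-]$. ∎

We now combine the pieces, first within each scale and then across scales.

**Step 1: total misspecification at one scale.** Call a piece *used* if $\mathbb E\rho$ is at least $\eta$ times the probability of its block. The used pieces of a block form an initial segment of its peeling.

Each peeling step multiplies $\mathbb E\rho$ by $1-\bar\omega\le e^{-\bar\omega}$, and $\bar\omega\le1$. So the values $\bar\omega$ of the used pieces of one block sum to at most $\Gamma:=1+\ln(1/\eta)$. Also $\nu\,\mathbb E\rho=\mathbb E[\rho(|\xi|+\kappa)]$, and $\rho$ is at most the indicator of the block. Summing over the disjoint blocks gives, at each scale,

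$$\sum_{\text{used pieces}}\bar\omega\,\nu\,\mathbb E\rho\le\Gamma\eta . \tag{8}$$

Let $A_j$ be the sum of the pieces at scale $j$ that are both used and good, and let $B_j=1-A_j$. A used piece that is not good satisfies

$$\gamma_j\,\mathbb E\pi=\gamma_j\,\bar\omega\,\mathbb E\rho\le8M\bar\omega\,\nu\,\mathbb E\rho .$$

The unused pieces have total mean at most $\eta$, and the remainder has mean at most $\kappa\le\eta$. Since $\gamma_j\le1/4$, (8) gives

$$\gamma_j\,\mathbb EB_j\le9M\Gamma\eta . \tag{9}$$

**Step 2: the error on good pieces.** Assign to each used good piece one sign for which (5) holds. Split $A_j=A_j^++A_j^-$ accordingly.

On the block of a good piece, $g_{-j}<g_0<g_j$. Separating the cases $g^*\le g_j$ and $g^*>g_j$ shows that the negative part of $D_0$ is at most $D_j-D_0+o_j^+$. Similarly, its positive part is at most $D_0-D_{-j}+o_j^-$. Hence, on that block,

$$|D_0|\le2D_j-D_0+2o_j^+\le2\gamma_j+(2e_j-e_0)+|\xi|+2o_j^+,$$

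$$|D_0|\le D_0-2D_{-j}+2o_j^-\le2\gamma_j+(e_0-2e_{-j})+|\xi|+2o_j^- .$$

Let $A'$ be any sum of distinct members of $\Pi_{j+1}$. Multiply the first line by $A_j^+A'$ and the second by $A_j^-A'$, add, and take expectations. By (S2), the residual terms contribute at most $6\kappa$. By (5) and (8), the terms $o_j^\pm$ contribute at most $12M\Gamma\eta$. Since $6\kappa+\mathbb E|\xi|\le6\eta$,

$$\mathbb E\big[A_jA'|D_0|\big]\le2\gamma_j\,\mathbb EA'+18M\Gamma\eta . \tag{10}$$

**Step 3: combining the scales.** Let $J=\lceil\log_2(1/\eta)\rceil$. Then $1\le J\le J_0$ and $2\gamma_J\le\eta$. Since $A_jB_{j+1}\ge A_j-A_{j+1}$, telescoping gives

$$1\le B_1+\sum_{j=1}^{J-1}A_jB_{j+1}+A_J . \tag{11}$$

We multiply (11) by $|D_0|$ and bound the $J+1$ resulting expectations.

- For $j<J$, use (10) with $A'=B_{j+1}$. Since $2\gamma_j=4\gamma_{j+1}$, (9) gives the bound $54M\Gamma\eta$.
- For the last term, (10) with $A'=1$ gives the bound $19M\Gamma\eta$.
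- For the first term, note that $-\tau\le e_0\le\alpha$, so $|e_0|\le\min\{2\alpha-e_0,\ 2\tau+e_0\}$. By (S2), $\mathbb E[B_1|e_0|]\le2\bar\alpha\,\mathbb EB_1+\kappa=4\gamma_1\mathbb EB_1+\kappa$. With $|D_0|\le|e_0|+|\xi|$ and (9), this term is at most $37M\Gamma\eta$.

Therefore $\mathbb E|D_0|\le54(J+1)M\Gamma\eta$. Finally, $J+1\le\frac32(2+\ln(1/\eta))$ and $\Gamma\le2+\ln(1/\eta)$, so $\mathbb E|D_0|\le81M\Lambda(\eta)$. ∎

### Proof of Proposition 3.2

Assume for now that all estimates are accurate and all frames are valid.

**Peeling.** A step is taken only if $\mathbb E\rho\ge\mu/3$, and peeling stops only if $\mathbb E\rho\le\mu$. Each scale has at most $N^3$ blocks, which gives (S0). By (3), each step multiplies $\mathbb E\rho$ by at most $1-1/(2M)$. Hence $|\Pi_j|\le P$.

**Descent.** Consider the pinball loss

$$\Phi_i=\mathbb E\max\{\tau_i(R-g_i(X)),\ (1-\tau_i)(g_i(X)-R)\}\in[0,K].$$

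Given $X=x$, its derivative in the threshold $r$ is $G_x(r)-\tau_i$, which is $1$-Lipschitz in $r$. A move therefore lowers $\Phi_i$ by at least

$$\theta\,s\,\mathbb E[\mathbf 1_We_i]-\tfrac12\theta^2\Pr(W)\ \ge\ \theta\operatorname{gain}(W,i,s)\ >\ \theta\beta .$$

Clipping cannot raise the loss, because $R\in[0,K]$. This proves the bound on the number of moves.

**Stationarity.** At termination, $|\mathbb E[\mathbf 1_We_i]|\le\theta\Pr(W)+3\beta$ for every set $W$ of Step 3. Every test $\phi$ has $|\phi|\le1$, so it is uniformly within $\beta$ of

$$\beta\sum_{k=1}^{1/\beta}\big(\mathbf 1\{\phi\ge k\beta\}-\mathbf 1\{-\phi\ge k\beta\}\big).$$

Also $\beta\sum_k\Pr(|\phi|\ge k\beta)\le\mathbb E|\phi|$. It follows that

$$|\mathbb E\,\phi e_i|\le\theta\,\mathbb E|\phi|+7\beta . \tag{12}$$

Every piece has $7\beta\le\theta\,\mathbb E\rho$. So (12) bounds $|\mathbb E_\rho z_ke_i|$ and $|\mathbb E_\rho z_kz_le_i|$ by $2\theta$. Expand $f=\langle c_\lambda,z\rangle$ and $f^2$ in coordinates. In each expansion the absolute values of the coefficients sum to at most $d+1$. Since $2\theta(d+1)=\kappa$, this gives (S1).

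For (S2), sum (12) over the at most $P^2$ products that make up $AA'$. The result is at most $\theta+7\beta P^2\le2\theta\le\kappa$.

**Resources.** Up to the first failure, the numbers of rounds, frames and estimates are polynomial. Given the past, each estimate is the mean of a fixed bounded function, so Hoeffding's inequality applies. To sample from $\mathbb E_\rho$, accept a fresh $X$ with probability $\rho(X)$. The acceptance rate is at least $\mu/3$, and Lemma B.2 then supplies the frame. With polynomially many samples per call, a union bound makes the total failure probability at most $\delta/3$.

The ladder is evaluated at a point by replaying the moves, using the stored frames and the earlier values of the ladder at that point. Frames are computed from raw covariates, and each $\rho$ is a product of polynomially many factors. So all numbers have polynomial bit length. ∎

### Proof of Theorem 3.3

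**Rounding the benchmark.** Fix a monotone index rule $q^*$ with at most $m$ values and $\operatorname{err}(q^*)\le\mathrm{OPT}_m+\kappa$. Let $k(a)=\max\{k:t_k\le a\}$ and $g^*=k(q^*)$. Then $g^*$ is an integer-valued nondecreasing function of the same index.

We claim that for each value $a$ of $q^*$,

$$\Pr(t_{k(a)}<S\le a)\le\kappa/m,$$

except with probability $\delta/(3m)$ over Step 1. This is immediate if $a$ is infinite or if $\Pr(S\le a)\le\kappa/m$. Otherwise let $s_0=\sup\{s:\Pr(s\le S\le a)\ge\kappa/m\}$. Then

$$\Pr(s_0<S\le a)\le\kappa/m\le\Pr(s_0\le S\le a).$$

The claim holds as soon as one sampled score falls in $[s_0,a]$. That fails with probability at most $e^{-(K-1)\kappa/m}\le\delta/(3m)$.

Thus, with probability at least $1-\delta/3$,

$$\eta^*:=\mathbb E|G_X(g^*(X))-\tau|\le\mathrm{OPT}_m+2\kappa .$$

Proposition 3.2 and Theorem 3.1 now give, with probability at least $1-2\delta/3$,

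$$\operatorname{dist}(g_0,g^*)\le81M\Lambda(\mathrm{OPT}_m+3\kappa). \tag{13}$$

**Calibration.** Let Step 5 use $n_1$ points. Almost surely their values $R$ have no ties. For each cell $E$, the empirical frequency of $\{X\in E,\ R\le\hat g\}$ is then within $2/n_1$ of $\tau$ times that of $\{X\in E\}$. There are at most $N$ cells. By the VC inequality, a polynomial $n_1$ ensures that, with probability at least $1-\delta/3$,

$$\sum_E\big|\Pr(X\in E,\ R\le\hat g(X))-\tau\Pr(X\in E)\big|\le\kappa .$$

Both $\hat g$ and $g_0$ are constant on each cell, so their coverage events are nested there. Hence

$$\operatorname{dist}(\hat g,g_0)\le\kappa+\mathbb E|e_0|\le\kappa+\operatorname{dist}(g_0,g^*)+\eta^* .$$

**Conclusion.** Since $g^*$ is integer-valued, $\mathbb E|F_X(\hat q(X,U))-F_X(t_{g^*(X)})|$ is the probability that exactly one of the two rules covers $Y$. This probability is $\operatorname{dist}(\hat g,g^*)$. Therefore

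$$\operatorname{err}(\hat q)\le\operatorname{dist}(\hat g,g^*)+\eta^*\le2\operatorname{dist}(g_0,g^*)+2\eta^*+\kappa\le163M\Lambda(\mathrm{OPT}_m+3\kappa).$$

Take $\kappa$ to be the largest power of two with $163M\Lambda(3\kappa)\le\varepsilon$, and use subadditivity of $\Lambda$. The bound on the MSCE follows from Jensen's inequality over $U$ and from $s^2\le|s|$ on $[-1,1]$. ∎

### Proof of Theorem 3.4

Run Steps 1–4 and keep the notation of the previous proof, so that (13) holds. We use the classical device of deleting small infeasible subsystems (Amaldi and Kann, 1998).

Draw $n_2$ fresh points. Give point $a$ the rank $k_a=\operatorname{bin}(S_a)$ and the label $y_a=\mathbf 1\{R_a\le g_0(X_a)\}$. Call it *wrong* if $y_a\ne\mathbf 1\{k_a\le g^*(X_a)\}$. Each point is wrong with probability $\operatorname{dist}(g_0,g^*)$. Consider the linear system in $w$:

$$w\cdot(X_a-X_b)\ge1\qquad\text{whenever } y_a=1,\ y_b=0,\ k_a\ge k_b . \tag{14}$$

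If neither point of a constraint is wrong, then $g^*(X_a)\ge k_a\ge k_b>g^*(X_b)$. So a large multiple of the index vector of $g^*$ satisfies all such constraints.

While the system is infeasible, find a minimal infeasible subsystem by linear programming, and delete all points that occur in it. By Helly's theorem it has at most $d+1$ constraints. Each round thus deletes at most $2d+2$ points, at least one of which is wrong.

Let $\hat w$ solve the final system, and define

$$\tilde u(s)=\max\{k_a:\ a\text{ survives},\ y_a=1,\ \hat w\cdot X_a\le s\},\qquad \max\emptyset=0 .$$

The function $\tilde g(x)=\tilde u(\hat w\cdot x)$ reproduces every surviving label. For label $1$ this follows from the definition. If $y_b=0$, then (14) shows that every point in the maximum defining $\tilde g(X_b)$ has $k_a<k_b$. Hence the number of sample points on which $\tilde g$ and $g^*$ give different labels is at most $2d+3$ times the number of wrong points.

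Consider the sets $\{(x,k):k\le u(w\cdot x)\}$, with $k\in\{1,\dots,K\}$ and $u$ nondecreasing. For each fixed $k$, the section is a halfspace, possibly trivial. So the class has VC dimension at most $K(d+1)$. By the Hoeffding and VC inequalities, a polynomial $n_2$ gives, with probability at least $1-\delta/3$,

$$\operatorname{dist}(\tilde g,g^*)\le(2d+3)\big(\operatorname{dist}(g_0,g^*)+\kappa\big)+\kappa .$$

Set $\hat u(s)=t_{\tilde u(s)}$. Its error is at most $\operatorname{dist}(\tilde g,g^*)+\eta^*\le Cd^2\Lambda(\mathrm{OPT}_m+3\kappa)$. Choose $\kappa$ so that $Cd^2\Lambda(3\kappa)\le\varepsilon$. ∎

### Proof of Corollary 3.5

In the first case $\mathrm{OPT}_m=0$. In the second, clip $u$ to $[0,1]$ and round it to the nearest midpoint of $m$ equal subintervals. This gives $\mathrm{OPT}_m\le L/(2m)$. Apply Theorem 3.4 at accuracy $\varepsilon/2$, with $m=\tilde O(Ld^2/\varepsilon)$. ∎

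### Proof of Proposition 3.6

Condition also on which calibration points fall in $E$, and on the test point falling in $E$. The values $R$ of these $n'+1$ points are i.i.d. If $\lceil\tau(n'+1)\rceil\le n'$, the test value is at most the selected order statistic with probability $\lceil\tau(n'+1)\rceil/(n'+1)\ge\tau$. Otherwise $\hat g=K$ and coverage is certain. This is the standard argument for category-wise validity (Vovk, 2012). ∎

## D Proofs of Section 4

### Proof of Proposition 4.1

**Part 1.** Let $(X,Y)$ be a binary classification problem in which some halfspace $h:\mathbb R^d\to\{0,1\}$ has error $\mathrm{opt}$. Put $p=\Pr(Y=1\mid X)$ and $S=Y+U'$, with $U'$ independent and uniform on $(0,1)$.

The threshold $\tau$ has pointwise error $\tau p$, and the threshold $1+\tau$ has pointwise error $\alpha(1-p)$. The rule $h+\tau$ therefore shows that $\mathrm{OPT}_2\le\mathrm{opt}$.

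Conversely, given a threshold $t$, predict $\mathbf 1\{t\ge1\}$. We claim that the conditional classification error is at most

$$\frac2{\bar\alpha}\Big(|F_X(t)-\tau|+\min\{p,1-p\}\Big).$$

If $t<1$, that error is $p$. Either $1-p\ge\tau/2$, so that $\min\{p,1-p\}\ge p\tau/2$, or $F_X(t)\le1-p<\tau/2$. If $t\ge1$, that error is $1-p$. Either $p\ge\alpha/2$, so that $\min\{p,1-p\}\ge(1-p)\alpha/2$, or $F_X(t)\ge1-p>\tau+\alpha/2$. The claim holds in all four cases.

Since $\mathbb E\min\{p,1-p\}\le\mathrm{opt}$, a rule $\hat q$ yields a classifier with expected error at most $(2/\bar\alpha)(\operatorname{err}(\hat q)+\mathrm{opt})$. Now take $\mathrm{opt}\le2^{-\log^{1-c/2}d}$. Then $2^{\log^{1-c}d}\Lambda(\mathrm{opt})\to0$ as $d\to\infty$. The supposed algorithm would thus give an arbitrarily small constant classification error. Its randomization can be fixed by drawing it once and applying Markov's inequality. This contradicts (H1).

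**Part 2.** The rows of $H$ are distinct, because their largest entries lie in different positions. Choose $\chi\in[0,1]^3$ so that the numbers $p_i=(H\chi)_i$ are distinct, and let $\Delta>0$ be their smallest gap.

Apply Lemma B.3 to $Z=\chi_Y$. The threshold $p_{h(x)}$ is exactly conditionally valid and is constant on each of the three cells. A statistical query $\psi(X,S)$ is simulated by the query $\mathbb E[\psi(X,S)\mid X,Y]$.

A rule of error $\varepsilon$ gives a predictor with $\mathbb E|\hat p(X)-p_{h(X)}|\le\varepsilon/\bar\alpha$. Predict the index $i$ for which $p_i$ is nearest to $\hat p(X)$. By Markov's inequality, this classifier differs from $h$ with probability at most $2\varepsilon/(\bar\alpha\Delta)$. Since $\bar\alpha$ and $\Delta$ are constants, this contradicts (H2). ∎
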